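\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{\bf An Output Threshold for Constructive Learning\\ of Multi-Layer Sparse Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common explanation for the trainability of deep networks is that their hidden neurons are visible in the response. We test it on networks of $S$ sparse indicator neurons in which every neuron enters each of $q$ noisy outputs with an independent random weight. Up to a factor $S^{o(1)}$, we determine how many outputs polynomial-time learning requires.
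(1) Fewer outputs than neurons: If one-way functions exist and $q\le S^{1-\delta}$, no polynomial-time method improves on a constant predictor for all such networks. This holds with uniform inputs and almost no noise. If local pseudorandom generators exist, depth $L$ forces time $S^{\Omega(L)}$ for $L$ ranging from order $\log\log S$ to $\log S$. Both statements hold with identically distributed weights when $q\le S^{1/3-\delta}$.
(2) As many outputs as neurons: If $q\ge S$, an algorithm using only fourth moments and linear algebra learns every network in polynomial time, at any depth and under any input distribution.
\end{abstract}

\section{Introduction}

Neural networks can represent far more than any efficient procedure can learn \citep{kv94}. A constructive theory of deep learning therefore has to identify the property that separates trainable targets from hard ones.

The o1Neuro model of \citet{chi25} poses this problem in a simple form. Its neurons are indicators that read at most two lower neurons. Hidden neurons are shared, and training changes one neuron at a time. Chi proves that logarithmic depth gives universal approximation and that training eventually reaches a greedy optimum. He bounds the number of update rounds for a linear example, where each required neuron appears directly in the response. He also observes that a few rounds suffice for more complex targets, and leaves the explanation open.

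The natural explanation is that his example is typical. Suppose every hidden neuron has its own weight in the response. Then the first layer is correlated with the data, the second layer is correlated with what the first leaves unexplained, and so on upward. Statisticians call such an assumption heredity \citep{btt13}, and learning theorists call it a staircase \citep{abbe21}. If the weights are also random, cancellations cannot hide a step.

We show that this is not sufficient, and we find how much more information is needed. Consider an arbitrary network of $S$ neurons with fan-in two, observed through $q$ noisy random linear combinations of all its neurons.
\begin{itemize}
\item If $q\le S^{1-\delta}$, polynomial-time learning would break every one-way function (Theorem~\ref{thm:owf}).
\item For the same $q$, and under a standard assumption on local pseudorandom generators, the exponent of the running time must grow at least linearly with depth (Theorem~\ref{thm:depth}).
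\item If $q\ge S$, polynomial time suffices for all depths and all input distributions (Theorem~\ref{thm:upper}).
\end{itemize}

These results bear on both theory and algorithms. First, in this model, efficient learning at arbitrary depth requires nearly one output per neuron, although a single output already makes every neuron visible. Second, no change to the training rule of o1Neuro can give a polynomial bound on its update rounds for all hereditary targets. This is so even with one response, i.i.d.\ Gaussian output weights, and the logarithmic depth of Chi's approximation theorem.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} defines the model and the algorithm, and Section~\ref{sec:theory} states the results and their limits. The proofs are in the Supplementary Material.

\subsection{Related Work}\label{sec:related}

We know of no earlier superpolynomial lower bound for learning networks in which every hidden neuron carries a random output weight. The closest results come from three areas.

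\subsubsection{Learning Hierarchical Targets}

Visible intermediate features lead to efficient learning for tree-shaped circuits \citep{ms19}, staircase polynomials \citep{abbe21}, deep quadratic networks \citep{al23}, and several recent hierarchical classes \citep{rdkl26,rwl26}. These results restrict the architecture, the input distribution, or both.

The closest positive result is that of \citet{daniely26}, who learns arbitrary circuits of bounded fan-in from auxiliary labels. Each label is a noiseless random majority of $k$ neurons from one layer. His theorem uses $\tilde\omega(k^2d\log|\mathcal X|)$ labels per layer, where $d$ is the width and $\mathcal X$ is the domain. Our outputs are instead real-valued and noisy, and they mix all layers. For such outputs we show that one per neuron is sufficient and nearly necessary.

Our algorithm combines known ideas: learning the polynomials that vanish on the data \citep{vca13}, predicting from an inverse moment matrix \citep{marx21}, reasoning with implicitly learned constraints \citep{juba13}, and tracking an unknown state by ellipsoids \citep{schweppe68}. The step that matters here is an update whose errors do not grow with depth.

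\subsubsection{Hardness and Smoothed Analysis}

Cryptographic lower bounds for learning circuits go back to \citet{ggm86} and \citet{kv94}, and \citet{dv21} derive many from local generators. In the smoothed setting of \citet{st04}, perturbing the inputs can remove hardness \citep{kst09,ck25}, while \citet{dsv23} show that perturbing the weights of a depth-three ReLU network need not. In those hard instances the hidden neurons are not all connected to the output. When they are, a reduction must simulate the contribution of neurons whose values depend on the secret.

\subsubsection{Leakage-Resilient Cryptography}

A noisy weighted sum of all wires is a standard model of a side channel. We borrow the idea of using each key only a few times, along a tree, from leakage-resilient cryptography \citep{dzp08,dop10,fps12}. For a bounded number of outputs, a statement close to Theorem~\ref{thm:owf} can presumably be extracted from those works. Their reductions lose a factor exponential in the number of leaked bits, so polynomial hardness covers only logarithmically many bits per key. We must handle $S^{1-\delta}$ real numbers per key, and we do so with masking neurons. We also use the puncturing argument for tree constructions \citep{bw13} and the local evaluation of a tree of generators \citep{ikos08}.

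\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\mathrm{TV}$ for total variation distance. Logarithms have base two. The advantage of a circuit against two distributions is the absolute difference between its acceptance probabilities under them.

\section{Sparse Networks with Random Outputs: Model and Algorithm}\label{sec:model}

\subsection{Population Model}

The input is $x\in\{0,1\}^p$. Its coordinates may be any fixed list of indicator splits of raw features. A \emph{network} is a list $f=(f_1,\dots,f_S)^\top$ of neurons, each a Boolean function of at most two inputs or earlier neurons. Inputs have depth zero. The depth of a neuron is one more than the largest depth that it reads, and $L$ is the largest depth of a neuron. The response is
\begin{equation}\label{eq:model}
\bY=Af(\bX)+\nu\boldsymbol\zeta\in\R^q,\qquad \boldsymbol\zeta\sim N(0,I_q),\quad 0<\nu\le1,
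\end{equation}
where $A\in\R^{q\times S}$, $\bX$ and $\boldsymbol\zeta$ are independent.

\begin{condition}\label{cond:A}
The entries of $A$ are independent, with $A_{jv}\sim N(0,s_v^2)$, where $\sum_v s_v^2=1$ and $\min_v s_v\ge\sigma>0$.
\end{condition}

The matrix $A$ is drawn once. A learner is told $(p,q,S,\sigma,\nu)$, receives independent copies of $(\bX,\bY)$ given $A$, and predicts at a new input $\bX^\star$. Its running time includes the prediction. Its risk is
\[
\mathcal R=q^{-1}\,\E\norm{\widehat m(\bX^\star)-Af(\bX^\star)}^2,
\]
where the expectation covers all randomness, including $A$. The best constant predictor has risk $\sum_v s_v^2\operatorname{Var}f_v(\bX)\le1/4$.

Condition~\ref{cond:A} makes every neuron visible. For a fixed square-integrable function $\psi$, the correlation $\E[Y_1\psi(\bX)\mid A]$ is Gaussian with standard deviation at least $\sigma|\E f_v(\bX)\psi(\bX)|$. If $\psi$ is the residual of $f_v$ after projection on the lower layers, this bound equals $\sigma\E\psi(\bX)^2$.

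\begin{remark}
Our hard networks use only AND, OR, NOT, copy and constant neurons, all of which are o1Neuro neurons. Copying each neuron up to the last layer gives an o1Neuro network with $S$ output neurons. For $q=1$, the function $Af$ has the form of Chi's predictor.
\end{remark}

\subsection{Sample-Level Algorithm (Ellipsoid Propagation)}\label{sec:alg}

The algorithm has parameters $\Gamma,\Lambda,\tau>0$. For $w\in\R^q$, let
\[
\phi(x,w)=(1,x,w)\otimes(1,x,w)\in\R^D,\qquad D=(1+p+q)^2.
\]
Let $\Sigma$ be the second moment matrix of $\phi(\bX,Af(\bX))$ given $A$.

\paragraph{Training.} Each entry of $\Sigma$ is the mean of a monomial of degree at most four in $(x,w)$. Replace each factor $w_j^k$ by $\nu^k\mathrm{He}_k(Y_j/\nu)$, where $\mathrm{He}_k$ is the monic Hermite polynomial, and average over the sample. The resulting matrix $\widehat\Sigma$ is unbiased, because $\E\,\nu^k\mathrm{He}_k(w/\nu+\zeta)=w^k$ for $\zeta\sim N(0,1)$. Put $\Omega=\widehat\Sigma+2\tau I$.

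\paragraph{Prediction at $x$.} We compute ellipsoids $\mathcal E_t=\{c_t+E_tu:\norm u\le1\}\subset\R^q$, starting from $c_0=0$ and $E_0=\Gamma I$. For $U\in\R^{q\times q}$, let $\psi_t(w,U)$ be $\phi(x,w)$ with its block $ww^\top$ replaced by
\[
c_tw^\top+wc_t^\top-c_tc_t^\top+E_tUE_t^\top .
\]
This vector is affine in $(w,U)$. Define
\begin{equation}\label{eq:update}
\mathcal E_{t+1}=\Big\{w:\ \min_U\Big[\frac{\psi_t(w,U)^\top\Omega^{-1}\psi_t(w,U)}{\Lambda}+\norm U_F^2+\frac{\norm w^2}{\Gamma^2}\Big]\le3\Big\}.
\end{equation}
If $\Omega$ is positive definite, the bracket is a strictly convex quadratic. Hence $\mathcal E_{t+1}$ is empty or is an ellipsoid given by a Schur complement. The prediction is the projection of $c_S$ on the ball of radius $\Gamma$. We predict zero if $\Omega$ is not positive definite or some $\mathcal E_t$ is empty.

\section{Theoretical Results}\label{sec:theory}

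\subsection{Hardness with Fewer Outputs Than Neurons}

Fix $\delta\in(0,1/3)$. The lower bounds hold in each of two regimes:
\begin{itemize}
\item[(a)] $1\le q\le S^{1-\delta}$, with scales satisfying $\min_v s_v\ge S^{-2}$;
\item[(b)] $1\le q\le S^{1/3-\delta}$, with i.i.d.\ weights, so that $s_v^2=1/S$ for all $v$.
\end{itemize}
Here a learner is any randomized algorithm that reads as many binary digits of the responses as its time allows. Its predictor may have any form.

\begin{condition}\label{cond:owf}
There is a one-way function secure against polynomial-size circuits.
\end{condition}

\begin{theorem}\label{thm:owf}
Assume Condition~\ref{cond:owf}. There is $c>0$ such that the following holds in each regime. Let $\bX$ be uniform on $\{0,1\}^p$ with $p=\lfloor S^c\rfloor$, and let $\nu\ge2^{-p}$. For every polynomial-time learner there are networks with $S$ neurons, and scales allowed by the regime, for which $\mathcal R\ge1/4-o(1)$ as $S\to\infty$.
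\end{theorem}

On these networks the learner explains a vanishing fraction of the variance. The proof applies to every efficiently samplable input distribution with negligible collision probability. Passing to a smoothed product distribution therefore does not help.

The hard network walks down a tree of keys, with the input choosing the path. Every node holds a key and some mask bits, and the mask bits enter the outputs with large total weight. They hide the computation on that node's key, which in turn makes the keys and masks of its children pseudorandom. Unlike noise, a mask cannot be averaged away, because all inputs passing through a node share it.

These networks have polynomial depth. A stronger assumption gives a bound at small depth.

\begin{condition}\label{cond:local}
There are constants $k\in\mathbb N$ and $\beta>0$, and maps $g_m:\{0,1\}^m\to\{0,1\}^{2m^2}$, such that each output bit of $g_m$ depends on at most $k$ input bits. For large $m$, no circuit of size $2^{m^\beta}$ distinguishes $g_m(\text{uniform})$ from uniform with advantage above $2^{-m^\beta}$.
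\end{condition}

This is the existence of a subexponentially secure local generator with polynomial stretch, as assumed by \citet{jls21}. Any stretch $m^{1+\Omega(1)}$ can be raised to $2m^2$ by a constant number of compositions. The usual candidate is that of \citet{goldreich00}.

\begin{theorem}\label{thm:depth}
Assume Condition~\ref{cond:local}. There are $c,c',C>0$ such that the following holds in each regime. Let $p=S$, $\nu\ge2^{-\lfloor S^c\rfloor}$, and $C\log\log S\le L\le\log S$. For every learner with running time at most $S^{c'L}$, there are input distributions, networks with $S$ neurons and depth at most $L$, and scales allowed by the regime, for which $\mathcal R\ge1/4-o(1)$ as $S\to\infty$.
\end{theorem}

One update round of o1Neuro takes time polynomial in the sample size, the size of the fitted network and the number of candidates. Suppose these are polynomial in $S$. Then Theorem~\ref{thm:depth} with $q=1$ shows that $S^{\Omega(L)}$ rounds can be needed merely to beat a constant predictor. The same bound applies to the number of steps of gradient descent or boosting on any model of polynomial size.

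\subsection{Polynomial Time with as Many Outputs as Neurons}

\begin{theorem}\label{thm:upper}
Assume Condition~\ref{cond:A} and $q\ge S$, and let $\epsilon\in(0,1)$. There are parameters $\Gamma,\Lambda,\tau$ and a sample size $n$, depending only on $(p,q,S,\sigma,\epsilon)$, for which ellipsoid propagation has $\mathcal R\le\epsilon$ for every network with $S$ neurons and every input distribution. The sample size and the number of arithmetic operations are polynomial in $p$, $q$, $1/\sigma$ and $1/\epsilon$.
\end{theorem}

The algorithm never estimates $A$, the wiring, or any individual neuron. When $q\ge S$, each neuron is an unknown linear function of the mean response, so each gate gives a quadratic identity that $\Omega$ records. Using these identities layer by layer could multiply the error by a constant at every layer. The identities $f_v^2=f_v$ are recorded as well, however, and \eqref{eq:update} implicitly takes a Newton step for them. This squares the error before it is multiplied.

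Theorems~\ref{thm:owf} and~\ref{thm:upper} together locate the threshold. Under Condition~\ref{cond:owf}, with $\sigma=S^{-2}$ and $q=\lceil S^\alpha\rceil$, all networks are learnable in polynomial time if and only if $\alpha\ge1$.

\begin{remark}
The lower bounds are conditional, and their hidden layers are worst-case. They use noise, although its level can be as small as $2^{-S^{\Omega(1)}}$. For identically distributed weights, we do not settle the range $S^{1/3}\le q<S$. We also do not prove that the exponent in Theorem~\ref{thm:depth} is optimal.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem[Abbe et~al.(2021)]{abbe21} E.~Abbe, E.~Boix-Adser\`a, M.~Brennan, G.~Bresler, and D.~Nagaraj. The staircase property: How hierarchical structure can guide deep learning. \emph{NeurIPS}, 2021.
\bibitem[Allen-Zhu and Li(2023)]{al23} Z.~Allen-Zhu and Y.~Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. \emph{COLT}, 2023.
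\bibitem[Bien et~al.(2013)]{btt13} J.~Bien, J.~Taylor, and R.~Tibshirani. A lasso for hierarchical interactions. \emph{Annals of Statistics}, 41, 2013.
\bibitem[Boneh and Waters(2013)]{bw13} D.~Boneh and B.~Waters. Constrained pseudorandom functions and their applications. \emph{ASIACRYPT}, 2013.
\bibitem[Chandrasekaran and Klivans(2025)]{ck25} G.~Chandrasekaran and A.~Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.
\bibitem[Chi(2025)]{chi25} C.-M. Chi. Constructive universal approximation and sure convergence for multi-layer neural networks. arXiv:2507.04779, 2025.
\bibitem[Daniely(2026)]{daniely26} A.~Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
\bibitem[Daniely et~al.(2023)]{dsv23} A.~Daniely, N.~Srebro, and G.~Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. \emph{NeurIPS}, 2023.
\bibitem[Daniely and Vardi(2021)]{dv21} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021.
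\bibitem[Dodis and Pietrzak(2010)]{dop10} Y.~Dodis and K.~Pietrzak. Leakage-resilient pseudorandom functions and side-channel attacks on Feistel networks. \emph{CRYPTO}, 2010.
\bibitem[Dziembowski and Pietrzak(2008)]{dzp08} S.~Dziembowski and K.~Pietrzak. Leakage-resilient cryptography. \emph{FOCS}, 2008.
\bibitem[Faust et~al.(2012)]{fps12} S.~Faust, K.~Pietrzak, and J.~Schipper. Practical leakage-resilient symmetric cryptography. \emph{CHES}, 2012.
\bibitem[Goldreich(2000)]{goldreich00} O.~Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.
\bibitem[Goldreich et~al.(1986)]{ggm86} O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{Journal of the ACM}, 33, 1986.
\bibitem[H{\aa}stad et~al.(1999)]{hill99} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 28, 1999.
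\bibitem[Ishai et~al.(2008)]{ikos08} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Cryptography with constant computational overhead. \emph{STOC}, 2008.
\bibitem[Jain et~al.(2021)]{jls21} A.~Jain, H.~Lin, and A.~Sahai. Indistinguishability obfuscation from well-founded assumptions. \emph{STOC}, 2021.
\bibitem[Juba(2013)]{juba13} B.~Juba. Implicit learning of common sense for reasoning. \emph{IJCAI}, 2013.
\bibitem[Kalai et~al.(2009)]{kst09} A.~Kalai, A.~Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. \emph{FOCS}, 2009.
\bibitem[Kearns and Valiant(1994)]{kv94} M.~Kearns and L.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{Journal of the ACM}, 41, 1994.
\bibitem[Livni et~al.(2013)]{vca13} R.~Livni, D.~Lehavi, S.~Schein, H.~Nachlieli, S.~Shalev-Shwartz, and A.~Globerson. Vanishing component analysis. \emph{ICML}, 2013.
\bibitem[Malach and Shalev-Shwartz(2019)]{ms19} E.~Malach and S.~Shalev-Shwartz. Learning Boolean circuits with neural networks. arXiv:1910.11923, 2019.
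\bibitem[Marx et~al.(2021)]{marx21} S.~Marx, E.~Pauwels, T.~Weisser, D.~Henrion, and J.~B. Lasserre. Semi-algebraic approximation using Christoffel--Darboux kernel. \emph{Constructive Approximation}, 54, 2021.
\bibitem[Ren et~al.(2026a)]{rdkl26} Y.~Ren, Y.~Dandi, F.~Krzakala, and J.~D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
\bibitem[Ren et~al.(2026b)]{rwl26} Y.~Ren, Z.~Wang, and J.~D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
\bibitem[Schweppe(1968)]{schweppe68} F.~Schweppe. Recursive state estimation: Unknown but bounded errors and system inputs. \emph{IEEE Transactions on Automatic Control}, 13, 1968.
\bibitem[Spielman and Teng(2004)]{st04} D.~Spielman and S.-H. Teng. Smoothed analysis of algorithms. \emph{Journal of the ACM}, 51, 2004.
\end{thebibliography}

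\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\bf\Large Supplementary Material}\end{center}

\noindent Section~\ref{sec:main} proves the three theorems. The two lower bounds rest on Lemma~\ref{lem:tree}, which is proved in Section~\ref{sec:tech}.

\section{Proofs of Main Results}\label{sec:main}

\subsection{Masked Trees}\label{sec:masked}

Let $\lambda\to\infty$ be an integer parameter, and put $M=24q\lambda$.

\begin{definition}\label{def:tree}
A \emph{masked tree} of height $T\le\lambda$, with at most $J$ slots per node and $S_0$ neurons, consists of the following.
\begin{enumerate}
\item A rooted tree with all leaves at level $T$. Each node $u$ has a \emph{state} $(K_u,\mu_u)$, a pair of bit strings. The root state is uniform. If $u$ has level $l<T$, the concatenated states of its children equal $G_l(K_u)$. Each slot $j$ of an internal node $u$ owns a block $\mu_{u,j}$ of $M$ bits of $\mu_u$, and these blocks are disjoint.
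\item An input distribution, and a map from each input $x$ in its support to a root-to-leaf path $u_0(x),\dots,u_T(x)$.
\item For each root state, a network with $S_0$ neurons. The neuron indices are divided, independently of the root state, into \emph{ordinary} neurons, \emph{mask} neurons and one \emph{target} neuron. On the support of the input distribution,
\begin{equation}\label{eq:decomp}
f(x)=f^{\circ}(x)+b(x)e(x)+\sum_{l<T}\ \sum_{j\in\mathcal J_l(x)}\big[P_{u,j}\,\mu_{u,j}+w_{u,j}(K_u)\big]_{u=u_l(x)} .
\end{equation}
Here $f^\circ(x)$ and $e(x)$ are binary vectors, and $\mathcal J_l(x)$ is a set of slots. The target neuron equals $b(x)$, which is the first bit of $K_{u_T(x)}$. The binary $S_0\times M$ matrix $P_{u,j}$ has columns with disjoint supports, each consisting of one mask neuron and possibly some ordinary neurons. The binary vector $w_{u,j}(K)$ is supported on ordinary neurons outside these supports.
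\end{enumerate}
The maps $G_l,u_l,\mathcal J_l,f^\circ,e,P,w$ do not depend on the root state. They are computed, and the input is sampled, by circuits of size polynomial in $\lambda$. The numbers $q,J,S_0$ are also polynomially bounded in $\lambda$.
\end{definition}

\begin{lemma}\label{lem:tree}
Consider a masked tree. Let $R=\lambda^2T^2J^2qS_0$, and let $R_\star\ge\lambda RS_0$ be polynomially bounded in $\lambda$. Take $s_v^2$ proportional to $1$, $R$ and $R_\star$ for ordinary, mask and target neurons respectively. Let $\nu\ge2^{-\lambda}$ and $t\le2^\lambda$, and suppose that
\begin{enumerate}
\item[(i)] two independent inputs reach the same leaf with probability at most $1/(\lambda t)$;
\item[(ii)] for every constant $a$, all large $\lambda$ and all $l$, no circuit of size $(\lambda t)^a$ distinguishes $G_l(\text{uniform})$ from uniform with advantage above $\lambda^{-2}$.
\end{enumerate}
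Then every learner with running time $t$ has $\mathcal R\ge1/4-O(\lambda^{-1/2})$ for some root state.
\end{lemma}

In both applications we take $\lambda=\lfloor S^c\rfloor$ and build a masked tree with
\begin{equation}\label{eq:size}
S_0\le q\lambda^{C_0},\qquad J\le\lambda^{C_0},
\end{equation}
where $C_0$ does not depend on $c$. For small enough $c$, this gives both regimes as follows.

In regime (a) we have $S_0\le S$. Add ordinary constant-zero neurons until $S_0=S$, define $R$ from this new value, and take $R_\star=\lambda RS$. The unnormalized variances sum to at most $2R_\star\le2\lambda^{5+2C_0}S^3\le S^4$. Hence $s_v\ge S^{-2}$ for all $v$.

In regime (b) we have $\lambda RS_0\le q^3\lambda^{5+4C_0}\le S/2$. Add $R-1$ copies of each mask neuron, and then add copies of the target neuron until there are $S$ neurons. This adds at most one to the depth. The target now occurs $R_\star\ge S-RS_0\ge\lambda RS_0$ times. Summing the i.i.d.\ columns that belong to copies of one neuron gives exactly the model of Lemma~\ref{lem:tree}.

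It remains to construct masked trees satisfying \eqref{eq:size}, (i) and (ii).

\subsection{Proof of Theorem~\ref{thm:owf}}

Take the binary tree of height $T=p=\lambda$, with $u_l(x)=(x_1,\dots,x_l)$ and one slot per internal node. A key has $\lambda$ bits and a mask has $M$ bits.

By \citet{hill99}, Condition~\ref{cond:owf} gives a polynomial-time length-doubling generator against which all polynomial-size circuits have negligible advantage. Iterating it gives a generator $G:\{0,1\}^\lambda\to\{0,1\}^{2(\lambda+M)}$ with the same property, since $M$ is polynomial in $\lambda$. It has an AND/OR/NOT circuit of size $M\lambda^{O(1)}$, where the exponent depends only on the one-way function. Put $G_l=G$ for every $l$.

The network holds the root state in constant neurons. Given neurons holding the state of $u_l(x)$, it evaluates $G$ on the key and so obtains the states of both children. For each pair $z_0,z_1$ of corresponding bits in these states, it computes
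\[
z_0\wedge\neg x_{l+1},\qquad z_1\wedge x_{l+1},
\]
and their OR. The OR neurons hold the state of $u_{l+1}(x)$. At the last level only the first key bit is selected, and its OR neuron is the target. The mask neurons are the constant and OR neurons that hold mask bits.

We verify \eqref{eq:decomp}. The neurons $\neg x_l$ form $f^\circ(x)$. In each selection, one AND neuron is zero, while the other AND neuron and the OR neuron equal the selected bit. Which AND neuron is zero depends only on the selected node $u$. Thus the selection of $\mu_u$ contributes a term $P_{u,1}\mu_u$. The selection of $K_u$ and the evaluation of $G(K_u)$ contribute a term $w_{u,1}(K_u)$ on other neurons. At the root, the constant neurons take the place of the selections. The last selection contributes $b(x)e(x)$.

The size bound \eqref{eq:size} is immediate. For polynomial $t$, (i) holds because the collision probability is $2^{-\lambda}$, and (ii) is the security of $G$. Lemma~\ref{lem:tree} completes the proof. \qed

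\subsection{Proof of Theorem~\ref{thm:depth}}

We use a tree of large arity, and compute only the few state bits that the target needs. Their addresses are supplied as inputs, so each level costs constant depth.

\paragraph{The tree.} Let $N=\lfloor cL\rfloor\le\log(2\lambda)$, and define
\[
m_0=\lceil(\log\lambda)^{3/\beta}\rceil,\qquad m_{l+1}=\min\{m_l^2,\lambda\},\qquad r_l=\lfloor m_l^2/m_{l+1}\rfloor .
\]
Take a tree of height $N$ in which each node at level $l<N$ has $r_l$ children. Put $J=(2k)^N\lambda^2$ and $H=JM$. At level $l$, both $K_u$ and $\mu_u$ are binary tables with $H$ rows and $m_l$ columns.

Apply $g_{m_l}$ to row $h$ of $K_u$, and take $2r_l$ disjoint pieces of length $m_{l+1}$ from the output. These pieces are row $h$ of the two tables of each child. This defines $G_l$. By locality, column $i$ of the two tables of child $d$ is determined by $2k$ columns of $K_u$. Denote their indices by $\pi_l(d,i,1),\dots,\pi_l(d,i,2k)$, with repetitions allowed. These indices, and the two predicates on $2k$ bits that are applied to them, are the same in every row.

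\paragraph{The inputs.} Draw a uniform leaf, with path $u_0,\dots,u_N$ in which $u_l$ is child $d_l$ of $u_{l-1}$. The network has one \emph{unit} at level $l$ for each word $\omega\in[2k]^{N-l}$. Give the empty word the address $i_\emptyset=1$. For $\omega$ at level $l\ge1$ and $a\in[2k]$, put
\[
i_{\omega a}=\pi_{l-1}(d_l,i_\omega,a).
\]
For each unit at level $l\ge1$, the input contains the one-hot code of $(d_l,i_\omega)$ and the truth tables of the two corresponding predicates. For each unit at level zero, it contains the one-hot code of $i_\omega$. The input determines the leaf and does not depend on any state. It has $\lambda^{O(1)}$ coordinates, and we pad it with zeros to length $S$.

\paragraph{Units at positive levels.} Unit $\omega$ at level $l$ outputs column $i_\omega$ of both tables of $u_l$. For $l\ge1$ it does so row by row. A fixed circuit of constant size evaluates the two supplied truth tables on the key bits output by the units $\omega a$, $a\in[2k]$. All these neurons are ordinary.

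The slots of a node $u$ at level $l-1$ are the triples $j=(\omega,d,i)$ with $\omega$ at level $l$, $d\in[r_{l-1}]$ and $i\in[m_l]$. There are at most $J$ of them. Give each slot its own $M$ rows. Let $\mu_{u,j}$ consist of the entries of $\mu_u$ in those rows and in column $\pi_{l-1}(d,i,1)$.

For each $(d,i)$, unit $\omega$ has $M$ mask neurons. Each is the AND of two bits: the one-hot input of unit $\omega$ for $(d,i)$, and the mask-table bit that unit $\omega1$ outputs in one of the rows of slot $(\omega,d,i)$.

For a given input, call $j=(\omega,d_l,i_\omega)$ the active slot of unit $\omega$, and let $u=u_{l-1}$. The mask neurons of the active slot equal $\mu_{u,j}$, and the other mask neurons of the unit are zero. The ordinary neurons of the unit are a function of $j$ and $K_u$. So the unit contributes exactly one bracket to \eqref{eq:decomp}.

\paragraph{Units at level zero.} For each row of each root table and each $i\in[m_0]$, such a unit has one neuron. It copies the one-hot input for $i$ if the table entry is one, and is constant zero otherwise. A binary OR tree over $i$ then gives the required entry. All these neurons are ordinary.

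To mask them, add a new root above $u_0$. Its key is the whole state of $u_0$, and its generator is the identity. Its slots are the pairs $(\omega,i)$ with $\omega$ at level zero and $i\in[m_0]$, and each slot has $M$ independent uniform mask bits. For each such bit, add a mask neuron that copies the one-hot input of unit $\omega$ for $i$ if the bit is one, and is zero otherwise. Each level-zero unit now contributes one bracket to \eqref{eq:decomp}, for the slot $(\omega,i_\omega)$ of the new root.

Finally, the target neuron copies the first key bit output by the top unit. This gives a masked tree of height $T=N+1$.

\paragraph{Size and depth.} Since $(2k)^N\le(2\lambda)^{\log(2k)}$, there are $\lambda^{O(1)}$ units, each with $O(H\lambda)$ neurons. Thus \eqref{eq:size} holds with $C_0$ depending only on $k$. Including the copies used in regime (b), the depth is at most $\log m_0+C_kN+4$ for a constant $C_k$. This is at most $L$ if $c\le1/(2C_k)$ and $C$ is large.

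\paragraph{Conditions (i) and (ii).} We have $m_l=r_l=\lambda$ for $l\ge\lceil\log\log\lambda\rceil$. For large $C$, the number of leaves is therefore at least $\lambda^{cL/2}\ge S^{c^2L/3}$. Take $c'=c^2/4$ and $t=S^{c'L}$. Then (i) holds for large $S$, because $L\to\infty$.

For every constant $a$, we have $(\lambda t)^a=2^{O(\log^2\lambda)}$, while $2^{m_l^\beta}\ge2^{\log^3\lambda}$. Replace the $H$ generator outputs in $G_l$ by uniform strings one at a time. Condition~\ref{cond:local} bounds the total advantage by $H2^{-\log^3\lambda}\le\lambda^{-2}$. The identity generator has advantage zero. This proves (ii), and Lemma~\ref{lem:tree} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Set
\[
\Gamma=\frac{7Sq}{\sqrt\epsilon},\quad \vartheta=\frac{\epsilon}{24\Gamma^2},\quad \Gamma_1=\frac{S}{\sigma\vartheta},\quad \Lambda=\frac D\vartheta,\quad \eta=\frac{\sqrt\epsilon}{100\Gamma},\quad \tau=\frac{\eta^4}{324\Lambda\Gamma_1^4}.
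\]

\paragraph{The good event.} Let $N_A$ be the sum of the column norms of $A$, so that $\norm{Af(x)}\le N_A$ for all $x$. Minkowski's inequality and $\sum_v s_v\le\sqrt S$ give $\E N_A^4\le3S^2q^2$. The prediction has norm at most $\Gamma$. Hence the event $N_A>\Gamma$ contributes at most $4\E N_A^4/\Gamma^2\le\epsilon/4$ to the risk. On its complement the squared error is at most $4\Gamma^2$, and we exclude three further events of probability at most $\vartheta$ each.

First, $A$ has full column rank almost surely. Let $h_v$ be row $v$ of its pseudoinverse, so that $\ip{h_v}{Af(x)}=f_v(x)$. The number $1/\norm{h_v}$ is the distance from column $v$ to the span of the other columns. It is therefore at least the absolute value of a $N(0,s_v^2)$ variable. So $\max_v\norm{h_v}\le\Gamma_1$ except with probability $S/(\sigma\Gamma_1)=\vartheta$.

Second, when $N_A\le\Gamma$, each entry of $\widehat\Sigma$ has variance $O(\Gamma^8/n)$. For a suitable $n=O(D^2\Gamma^8/(\tau^2\vartheta))$, Markov's inequality gives $\norm{\widehat\Sigma-\Sigma}_F\le\tau$ except with probability $\vartheta$. In that case
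\begin{equation}\label{eq:sandwich}
\Sigma+\tau I\preceq\Omega\preceq\Sigma+3\tau I .
\end{equation}

Third, let $x=\bX^\star$ and $w^\star=Af(x)$. Under \eqref{eq:sandwich} we have $\operatorname{tr}(\Omega^{-1}\Sigma)\le D$. By Markov's inequality, except with probability $\vartheta$,
\begin{equation}\label{eq:typical}
\phi(x,w^\star)^\top\Omega^{-1}\phi(x,w^\star)\le\Lambda .
\end{equation}

These three exceptions contribute at most $12\vartheta\Gamma^2=\epsilon/2$ to the risk. Assume from now on that none occurs, and write $f_v$ for $f_v(x)$.

\paragraph{The ellipsoids contain $w^\star$.} This holds for $\mathcal E_0$. If $w^\star=c_t+E_tu$ with $\norm u\le1$, then $\psi_t(w^\star,uu^\top)=\phi(x,w^\star)$. By \eqref{eq:typical}, each of the three terms in \eqref{eq:update} is then at most one. Hence $w^\star\in\mathcal E_{t+1}$.

\paragraph{Identities hold approximately.} Let $z_v=\ip{h_v}{w}$ for a neuron $v$, and let $z_v=f_v=x_v$ for an input $v$. If neuron $v$ reads $i$ and $j$, its gate has a multilinear form with $|\alpha_0|,|\alpha_1|,|\alpha_2|\le1$ and $|\alpha_3|\le2$. The following polynomials in $(x,w)$ vanish on the graph of $Af$:
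\begin{equation}\label{eq:ident}
z_v^2-z_v,\qquad z_v-\alpha_0-\alpha_1z_i-\alpha_2z_j-\alpha_3z_iz_j,\qquad \ip gw .
\end{equation}
Here $g$ is any unit vector orthogonal to the range of $A$. Each polynomial has the form $\ip\theta\phi$ with $\norm\theta\le6\Gamma_1^2$ and $\theta^\top\Sigma\theta=0$.

Take $w\in\mathcal E_{t+1}$ and the minimizing $U$ in \eqref{eq:update}. By the Cauchy--Schwarz inequality and \eqref{eq:sandwich},
\begin{equation}\label{eq:small}
|\ip\theta{\psi_t(w,U)}|\le\sqrt{3\tau}\,\norm\theta\,\sqrt{3\Lambda}\le\eta^2 .
\end{equation}

\paragraph{Errors do not grow with depth.} We claim that
\begin{equation}\label{eq:claim}
|\ip{h_v}{w}-f_v|\le\eta\quad\text{for all $w\in\mathcal E_t$ and all neurons $v$ of depth at most $t$.}
\end{equation}
For $t=0$ there is nothing to prove. Assume the claim for $t$, and take $(w,U)$ as above.

Put $e_v=z_v-f_v$, and let $\bar z_v$ be the value of $z_v$ at $c_t$. For a neuron $i$ of depth at most $t$, \eqref{eq:claim} gives $|\bar z_i-f_i|\le\eta$ and $\norm{E_t^\top h_i}\le\eta$. For an input $i$ we have $\bar z_i=f_i$ and $e_i=0$, and we put $h_i=0$.

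Let $i$ and $j$ have depth at most $t$. When $\phi$ is replaced by $\psi_t(w,U)$, the product $z_iz_j$ becomes
\begin{equation}\label{eq:lin}
\bar z_iz_j+z_i\bar z_j-\bar z_i\bar z_j+h_i^\top E_tUE_t^\top h_j=f_if_j+\bar z_ie_j+\bar z_je_i+\varrho_{ij},
\end{equation}
where $\varrho_{ij}=h_i^\top E_tUE_t^\top h_j-(\bar z_i-f_i)(\bar z_j-f_j)$. Since $\norm U_F\le\sqrt3$, we have $|\varrho_{ij}|\le3\eta^2$.

Apply \eqref{eq:small} and \eqref{eq:lin} to $z_i^2-z_i$. This gives $|(2\bar z_i-1)e_i|\le4\eta^2$. As $\eta\le1/100$, it follows that $|e_i|\le5\eta^2$ for every $i$ of depth at most $t$. Next apply them to the gate polynomial of a neuron $v$ of depth $t+1$:
\[
|e_v|\le\eta^2+10\eta^2+2\,(2\cdot1.01\cdot5\eta^2+3\eta^2)\le40\eta^2\le\eta .
\]
This proves \eqref{eq:claim} for $t+1$.

\paragraph{Conclusion.} Since $L\le S$, the claim applies to all neurons at $w=c_S$. So the component of $c_S-w^\star$ in the range of $A$ has norm at most $\eta N_A$. By the third polynomial in \eqref{eq:ident}, the orthogonal component has norm at most $\eta^2$. The final projection does not increase the error, because $\norm{w^\star}\le\Gamma$. The squared error is therefore at most $(2\eta\Gamma)^2\le\epsilon/4$, and $\mathcal R\le\epsilon$.

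Training averages $D^2$ statistics over $n$ examples, and prediction uses $S$ rounds of linear algebra in dimension $O(D)$. Since $S\le q$, the total cost is polynomial in the stated parameters. \qed

\section{Proofs of Technical Lemmas}\label{sec:tech}

\subsection{Lemma~\ref{lem:shift} and Its Proof}

A mask takes finitely many values, and the same weights are used for every example. The next lemma shows that it still hides a small shift, even from an observer who knows the weights.

\begin{lemma}\label{lem:shift}
Let $M=24q\lambda$, with $qM\le2^\lambda$. Let $B\in\R^{q\times M}$ have independent columns $B_i\sim N(0,b_i^2I_q)$, where $1\le b_i^2\le2$. Given $B$, let $Q_{B,y}$ be the law of $B\mu+2^{-3\lambda}\zeta+y$, where $\mu$ is uniform on $\{0,1\}^M$ and $\zeta\sim N(0,I_q)$ is independent of $\mu$. There is an absolute constant $C_1$ such that, for every fixed $y\in\R^q$,
\[
\E_B\,\mathrm{TV}(Q_{B,y},Q_{B,0})\le C_1(\norm y+2^{-\lambda}).
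\]
\end{lemma}

\begin{proof}
We may assume $0<\norm y\le1$. Let $\rho$ be the density of $Q_{B,0}$. Its Fourier transform satisfies
\[
|\widehat\rho(\xi)|^2=\exp\big(-2^{-6\lambda}\norm\xi^2\big)\prod_{i=1}^M\frac{1+\cos\ip\xi{B_i}}2 .
\]
For $\norm\xi\ge1$, the product has expectation at most $\big((1+e^{-1/2})/2\big)^M\le2^{-0.3M}$.

Fix an even Schwartz function $\kappa$ on $\R$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Smooth $\rho$ in the direction of $y$:
\[
\bar\rho(z)=\int_\R\rho\big(z-sy/\norm y\big)\,\kappa(s)\,ds .
\]
Since $\rho$ has integral one,
\[
\norm{\bar\rho(\cdot-y)-\bar\rho}_{L^1}\le\norm y\,\norm{\kappa'}_{L^1}.
\]
The Fourier transform of $\rho-\bar\rho$ vanishes on the unit ball and is bounded in modulus by $|\widehat\rho|$. By Plancherel's theorem,
\[
\E_B\norm{\rho-\bar\rho}_{L^2}^2\le2^{-0.3M}(2\pi)^{-q}\int_{\R^q}e^{-2^{-6\lambda}\norm\xi^2}d\xi\le2^{-0.3M+3\lambda q}\le2^{-4\lambda q}.
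\]
The cube $\mathcal C=[-2^\lambda,2^\lambda]^q$ has volume at most $2^{2\lambda q}$. The Cauchy--Schwarz inequality now gives
\[
\E_B\int_{\mathcal C}|\rho(z-y)-\rho(z)|\,dz\le\norm y\,\norm{\kappa'}_{L^1}+2\cdot2^{-\lambda q}.
\]
Finally, $\E\norm{B\mu+2^{-3\lambda}\zeta}^2\le q(2M+1)\le3\cdot2^\lambda$. So each of the two laws has expected mass at most $3\cdot2^\lambda/(2^\lambda-1)^2\le12\cdot2^{-\lambda}$ outside $\mathcal C$. Adding the bounds proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree}}

We bound the risk averaged over the uniform root state. Lemma~\ref{lem:shift} has an inverse-polynomial error, which is too large to sum over all the nodes that the sample visits. We therefore apply it only along the path of the test input, and simulate every other subtree in full.

Rescale so that the entries of $A$ have variances $1$, $R$ and $R_\star$, and rescale the prediction accordingly. Let $V$ be the sum of the variances over all neurons, so that $R_\star\le V\le R_\star+RS_0$. The noise level becomes $\nu\sqrt V\ge2^{-\lambda}\sqrt R$, and the risk becomes $\E\norm{\widehat m-Af}^2/(qV)$. We may assume that exactly $t$ training examples are drawn.

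\paragraph{A bounded statistic.} Let $a_\star$ be the target column of $A$, and let $W=\norm{a_\star}^2/(qR_\star)$. Then $\E W=1$ and $\E W^2\le3$. Put $b=b(\bX^\star)$, and let $\widehat b$ be the projection of $\ip{\widehat m(\bX^\star)}{a_\star}/\norm{a_\star}^2$ on $[0,1]$. Thus
\begin{equation}\label{eq:bit}
\norm{\widehat m(\bX^\star)-b\,a_\star}^2\ge qR_\star W(\widehat b-b)^2 .
\end{equation}
Let $\mathcal N$ be the event that no training input reaches the leaf of $\bX^\star$. It is independent of $A$, and by (i) it has probability at least $1-1/\lambda$. Define
\[
Z=\lambda^{-1/2}\min\{W,\lambda^{1/2}\}\,(\widehat b-b)^2\,\mathbf 1_{\mathcal N}\in[0,1].
\]

\paragraph{The experiments.} Write $u_l^\star=u_l(\bX^\star)$, and define the \emph{slot vectors}
\[
y_{u,j}=AP_{u,j}\,\mu_{u,j}+Aw_{u,j}(K_u).
\]
By \eqref{eq:decomp}, the response at $x$ is the sum of $Af^\circ(x)$, $b(x)Ae(x)$, the slot vectors selected by $x$, and noise. Every experiment below computes the training responses by this formula, runs the learner, and returns $Z$.

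In experiment $0$, add $2^{-3\lambda}\sqrt R\,\zeta_{u,j}$ to each slot vector of the nodes $u_0^\star,\dots,u_{T-1}^\star$. The $\zeta_{u,j}$ are independent standard Gaussian vectors, each drawn once. Two Gaussian laws with covariance $s^2I$ and means $y,y'$ have total variation distance at most $\norm{y-y'}/s$. The response noise therefore hides this change, and $\E Z$ moves by at most
\[
t\,TJ\sqrt q\,2^{-2\lambda}=O(1/\lambda).
\]

For $1\le l\le T$, experiment $l$ differs from experiment $0$ in two ways:
\begin{itemize}
\item the terms $Aw_{u,j}(K_u)$ are deleted from the slot vectors of $u_0^\star,\dots,u_{l-1}^\star$;
\item all children of these nodes receive independent uniform states.
\end{itemize}
All remaining non-root states are derived from their parents by the generators.

\paragraph{From experiment $l$ to experiment $l+1$.} Let $u=u_l^\star$. In experiment $l$, the state $(K_u,\mu_u)$ is uniform and independent of $A$, the inputs, and all states outside the subtree of $u$. The mask $\mu_u$ is used only in the slot vectors of $u$. We make two changes.

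First, delete the terms $Aw_{u,j}(K_u)$. Condition on all randomness other than $\mu_u$ and the vectors $\zeta_{u,j}$ of this node. The slot vectors of $u$ are then independent, so the total variation cost is at most the sum of the costs for the individual slots.

For fixed $u$, $j$ and $K_u$, the matrix $B=AP_{u,j}/\sqrt R$ has independent Gaussian columns. Their entries have variances in $[1,2]$, because $R\ge S_0$. The shift $y=Aw_{u,j}(K_u)/\sqrt R$ involves other columns of $A$ and is thus independent of $B$. It satisfies $\E\norm y\le\sqrt{qS_0/R}=1/(\lambda TJ)$. By Lemma~\ref{lem:shift}, the deletion changes $\E Z$ by at most
\[
C_1J\Big(\frac1{\lambda TJ}+2^{-\lambda}\Big)=O\Big(\frac1{\lambda T}\Big).
\]

Second, the key $K_u$ now enters the experiment only through $G_l(K_u)$. Replace this string by a uniform one, which gives experiment $l+1$. A circuit given either string can sample everything else, derive the states along the training paths, run the learner, and accept with probability $Z$.

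This circuit has size $(\lambda t)^{O(1)}$. It generates real numbers to $(\lambda t)^{O(1)}$ binary digits. The responses contain Gaussian noise of level at least $2^{-\lambda}$, so the digits that the learner reads are correct except with negligible probability. The circuit's random bits can be fixed by averaging. By (ii), the second change moves $\E Z$ by $O(\lambda^{-2})$.

Since $T\le\lambda$, the values of $\E Z$ in the real experiment and in experiment $T$ differ by $O(1/\lambda)$.

\paragraph{The last experiment.} In experiment $T$, the state of the test leaf is uniform. On $\mathcal N$ it enters no training response. Thus, on $\mathcal N$, the bit $b$ is uniform and independent of $(W,\widehat b)$, and the conditional mean of $(\widehat b-b)^2$ is at least $1/4$. Also, $\E\min\{W,\lambda^{1/2}\}\ge1-3\lambda^{-1/2}$. Returning to the real experiment, we obtain
\[
\E\big[W(\widehat b-b)^2\big]\ge\lambda^{1/2}\,\E Z\ge\tfrac14-O(\lambda^{-1/2}).
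\]

The neuron values are binary and independent of $A$. Hence
\[
\E\norm{Af(\bX^\star)-b\,a_\star}^2\le qRS_0\le qR_\star/\lambda .
\]
By \eqref{eq:bit} and the triangle inequality in $L^2$, the average risk is at least
\[
\frac{R_\star}{V}\Big(\sqrt{\tfrac14-O(\lambda^{-1/2})}-\lambda^{-1/2}\Big)^2=\tfrac14-O(\lambda^{-1/2}).
\]
Some root state has at least the average risk, which proves Lemma~\ref{lem:tree}. \qed

\end{document}
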